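# Training Multi-Head Softmax Attention from Random Initialization: Emergence, Global Convergence, and Sharp Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient flow for a one-layer softmax attention model with $H$ heads that learns $I$ linear regression tasks in context, with dimension proportional to the context length. Chen, Sheen, Wang and Yang (2024) proved convergence when $H\ge I$ and a symmetric initialization gives each task its own leading head. We prove global convergence from a random initialization that carries no information about the tasks, for every $H\ge2$ and every $I$. The loss stays on a plateau until an explicit time and then drops abruptly. Within a constant multiple of that time it approaches the value of a water-filling problem that divides a budget of $H-1$ among the tasks. This value is strictly below the one reached from the symmetric initialization. We also prove that it is asymptotically the minimum over all $H$-head models whose attention scores do not read the labels, with no structural or norm constraint on the weights. When $H>I$, the trained model implements one step of debiased gradient descent on each task.

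## 1 Introduction

A transformer (Vaswani et al., 2017) can solve a new task from a few examples in its prompt, with no change to its weights (Brown et al., 2020). Linear regression is the standard test bed for the theory of this ability, known as in-context learning (ICL) (Garg et al., 2022). Much of that theory removes the softmax or keeps only one head.

Chen et al. (2024) gave a convergence theorem for a softmax model with $H$ heads and $I$ regression tasks. Their initialization sets keys equal to queries and values equal to outputs, is diagonal in the basis of the tasks, and gives each task its own leading head by a constant margin. It therefore requires $H\ge I$. Gradient flow preserves this assignment, and task $i$ ends with loss close to $\mathcal R_i(1/e)$, where
$$\mathcal R_i(s)=\frac{a_i\kappa_i}{\kappa_i+s}.\tag{1}$$
Here $a_i$ is the energy of the task and $\kappa_i$ is a noise-adjusted ratio of dimension to context length. For identical tasks and $H=I$, they show that this loss is within a constant factor of the best among bounded "equiangular" weights.

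Three questions remain.

**(a)** Does gradient flow succeed when the initialization does not assign heads to tasks?

**(b)** What does it learn when there are fewer heads than tasks?

**(c)** What is the smallest loss of an $H$-head model, and does training attain it?

One quantity answers all three:
$$\mathcal L_H^\star=\min\Big\{\sum_{i=1}^I\mathcal R_i(s_i)\;:\;0\le s_i\le1,\ \ \sum_{i=1}^Is_i\le H-1\Big\}.\tag{2}$$

**Main Contributions.**

1. For every $H\ge2$ and $I\ge1$, gradient flow on the exact population loss reaches $\mathcal L_H^\star$, to any fixed accuracy, from a random initialization (Theorem 3.2). Keys, queries, values and outputs are all trained. We also locate the onset of learning to leading order.
2. No model whose attention scores ignore the labels has loss below $\mathcal L_H^\star-o(1)$ (Theorem 4.1). This class contains the whole trajectory, so training is optimal in it with ratio $1+o(1)$.
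3. For $H>I$, we identify the trained predictor at all sufficiently late times (Corollary 5.1).

| | Chen et al. (2024) | This paper |
|---|---|---|
| Initialization | symmetric, task-aligned, one leading head per task | random, independent of the tasks |
| Heads | $H\ge I$ | any $H\ge2$ |
| Loss reached | $\sum_i\mathcal R_i(1/e)$ | $\mathcal L_H^\star$, which is strictly smaller |
| Multi-head benchmark | identical tasks, bounded equiangular weights | unequal tasks, all weights with label-free scores |
| Gap to benchmark | constant factor | vanishing |

### 1.1 Our Approach: A Normal Form and a Dimension Count

Random weights have no common eigenbasis, so the flow does not reduce to scalar equations. We instead show that, on a large region, the loss equals a stiff quadratic plus a matrix factorization objective, up to an error that is small in $C^3$ uniformly in the dimension. The stiff term forces the output weights of the heads to sum to zero, which leaves rank $H-1$.

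Every suboptimal critical point of the factorization objective is a strict saddle. A qualitative saddle-avoidance theorem is not enough here, because the approximation is controlled only for a limited time. We prove that the randomness of the initialization alone carries the flow past all saddles in logarithmic time.

**Theorem 1.1 (Informal).** *From a random initialization with small queries and outputs, there is an explicit time $T_0$ with the following properties.*

1. *(Warm-up) Before $T_0$, the loss is that of the zero predictor.*
2. *(Emergence) Around $T_0$, the loss falls by a constant.*
3. *(Convergence) After $O(T_0)$, every task has the loss that (2) assigns to it.*

For optimality, we view the $H$ attention vectors as elements of a Hilbert space. Each task needs its own direction in that space, so a dimension count bounds the total budget by $H$. A determinant inequality then shows that any two heads waste one dimension between them.

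**Organization of the paper.** Section 2 sets up the problem. Sections 3 and 4 state the results on dynamics and optimality, and Section 5 identifies the learned predictor. All proofs are in the appendices.

### 1.2 Related Work

Besides Chen et al. (2024), the closest work is He et al. (2025). In experiments from random initialization, they find small key-query weights, output weights that sum to zero, a debiased gradient descent predictor, and heads shared among tasks. They explain these findings through an approximate loss. Cui et al. (2024) had earlier shown the benefit of heads of opposite signs. The mechanism by which softmax heads imitate linear attention is thus due to these papers. We prove that the exact flow finds this mechanism, and that larger attention scores cannot improve on it.

For linear attention, Zhang et al. (2024) prove convergence with one head, and Zhang et al. (2025) relate multi-head training on a single task to linear networks. Boursier and Boyer (2026) transfer the single-head result to softmax attention when the context length tends to infinity in fixed dimension. Goel et al. (2026) also connect softmax attention to matrix factorization, for a fixed regression task and a preconditioned algorithm. Petit et al. (2026) obtain conditional convergence with infinitely many heads. None of these results covers a fixed number of softmax heads in the proportional regime.

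Our saddle analysis combines the thin-set argument of Jin et al. (2017), who inject fresh noise near each saddle, with the bound on trajectory length of D'Acunto and Kurdyka (2021). Without such noise, escape times can grow exponentially in the number of saddles (Du et al., 2017). The length bound keeps the number of stages constant in our setting.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathrm{Id}$ for the identity, and $\mathbf 1$ for the all-one vector. The $C^3$ norm of a map bounds the operator norms of its derivatives of orders $0$ to $3$.

### 2.1 The Attention Model

The context is $Z=\binom XY$, with covariates $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$ and labels $Y=[y_1,\dots,y_L]\in\mathbb R^{I\times L}$. The query token is $z_q=\binom q0$. Head $h$ has weights $K^h,Q^h,V^h\in\mathbb R^{d_e\times(d+I)}$ and $O^h\in\mathbb R^{I\times d_e}$, where $d_e\ge d$. The prediction is
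$$\hat y=\sum_{h=1}^HO^hV^hZp^h,\qquad p^h=\mathrm{softmax}\big(Z^\top K^{h\top}Q^hz_q/\sqrt{d_e}\big).$$
Subscripts $X$ and $Y$ select the first $d$ and the last $I$ columns. The prediction depends on the weights $\Theta$ only through
$$W^h_X=\frac{K_X^{h\top}Q^h_X}{\sqrt{d_e}},\quad W^h_Y=\frac{K_Y^{h\top}Q^h_X}{\sqrt{d_e}},\quad U^h_X=O^hV^h_X,\quad U^h_Y=O^hV^h_Y.$$

### 2.2 Multi-Task Regression in Context

**Assumption 2.1 (Data).** The vectors $x_1,\dots,x_L,q$ are $\mathcal N(0,\mathrm{Id})$. The labels are $y_l=G^\top x_l+\xi_l$, with $\xi_l\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and
$$G=d^{-1/2}\,\varPhi\,\mathrm{diag}(g_1,\dots,g_I)\,\varPsi^\top.$$
The matrices $\varPhi,\varPsi$ are fixed and orthogonal. Each $g_i\in\mathbb R^{d_i}$ has a symmetric law, covariance $\lambda_i\mathrm{Id}$ and finite fourth moments, and $\sum_id_i=d$. All $x_l,q,\xi_l,g_i$ are independent. For a constant $C_0$, the numbers $\lambda_i$, $d_i/d$ and $d/L$ lie in $[1/C_0,C_0]$, and $0\le\sigma^2\le C_0$.

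Constants $c,C$ and the notation $O(\cdot)$ depend only on $(C_0,H,I)$ unless stated otherwise. Define
$$a_i=\frac{\lambda_id_i}d,\qquad\kappa_i=\frac{d_i+\sigma^2d/\lambda_i}L,\qquad\nu_i=\sqrt{a_i\lambda_i},\qquad b_i=\lambda_i\kappa_i,$$
and put $\nu=\max_i\nu_i$, $r=H-1$ and $\chi=1-1/L$. Problem (2) is strongly convex. Its minimizer is
$$s_i^\star=\min\big\{1,\ (\sqrt{a_i\kappa_i}/\mu-\kappa_i)_+\big\},$$
with the level $\mu>0$ chosen so that $\sum_is_i^\star=\min\{r,I\}$.

**Gradient Flow.** The loss of task $i$ is $\mathcal L_i=\mathbb E\,[\varPsi^\top(\hat y-G^\top q)]_i^2$, and $\mathcal L=\sum_i\mathcal L_i$. The zero predictor has loss $\mathcal L_0=\sum_ia_i$. All weights follow $\partial_t\Theta=-\frac12\nabla\mathcal L(\Theta)$.

## 3 Gradient Flow from Random Weights: Emergence and Convergence

### 3.1 Random Initialization

**Assumption 3.1 (Initialization).** Let $\beta\ge1$, $\rho\in(0,1)$ and $\epsilon=(d/(\beta^2d_e))^{1/4}$. Take any matrices $\bar K^h\in\mathbb R^{d_e\times d}$ and $\bar V^h\in\mathbb R^{d_e\times I}$ such that $\bar K^{h\top}\bar K^h$ and $\bar V^{h\top}\bar V^h$ are within $\epsilon$ of $\mathrm{Id}$ in operator norm. At time zero, $K_Y^h=0$, $V_X^h=0$, and
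$$K_X^h=\sqrt{d_e}\,\bar K^h+\epsilon\tilde K^h,\quad V_Y^h=\beta\sqrt{d_e}\,\bar V^h+\epsilon\tilde V^h,\quad Q_X^h=\epsilon\tilde Q^h,\quad O^h=\epsilon\tilde O^h,\tag{3}$$
where all entries of the matrices with a tilde are independent $\mathcal N(0,\rho^2)$.

The zero blocks say that keys read covariates and values read labels. They play the role of the orthogonality condition of Chen et al. (2024), which is the only part of their decomposability assumption that we keep. Two examples admit a $\rho$ satisfying condition (5) below.

- **Gaussian weights.** Let $d_e\ge C'd\log^8d$ for a large constant $C'$, and let $\beta=1$. Give $K_X^h,V_Y^h$ independent $\mathcal N(0,1)$ entries and $Q_X^h,O^h$ independent $\mathcal N(0,\epsilon^2\rho^2)$ entries. Splitting each unit Gaussian into two independent parts gives (3). The condition on $\bar K^h,\bar V^h$ holds with probability $1-4He^{-d/2}$, by the Gaussian singular value bounds of Davidson and Szarek (2001).
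- **Orthogonal weights.** For any $d_e\ge d$, let $\bar K^h,\bar V^h$ have orthonormal columns and let $\beta\ge C'\log^4d_e$.

### 3.2 The Three Phases

The flow is governed by the following function of $v=(m_i,w_i)_{i\le I}$, with $m_i,w_i\in\mathbb R^r$:
$$f(v)=\sum_i\Big(-\nu_i\langle m_i,w_i\rangle+\frac{\lambda_i}2\langle m_i,w_i\rangle^2\Big)+\frac12\sum_{i,j}b_i\langle m_i,w_j\rangle^2.\tag{4}$$
Up to scaling, $m_i$ and $w_i$ list the output and attention weights of the heads on task $i$, with their mean over the heads removed.

**Phase I: Warm-up.** Near the origin, $m_i+w_i$ grows at rate $\nu_i$. The loss does not move until the fastest of these vectors has grown from size $\rho$ to constant size.

**Phase II: Emergence.** The function $f$ has no critical values slightly below zero. Once the flow leaves the origin, the loss therefore quickly falls by at least about $\Gamma=\min_ia_i/(1+\kappa_i)$.

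**Phase III: Convergence.** The flow may visit further saddles, at which the budget is unused or badly divided. With high probability it leaves all of them in time $O(T_0)$.

**Theorem 3.2 (Global convergence).** *Let $H\ge2$ and $I\ge1$, and suppose Assumptions 2.1 and 3.1 hold. For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $(\delta,C_0,H,I)$, with the following property. Suppose $L\ge C_\delta$ and*
$$C_\delta\log(d_e/\epsilon)\ \le\ \log(1/\rho)\ \le\ \epsilon^{-1/2}/C_\delta.\tag{5}$$
*Put $T_0=\epsilon^2\log(1/\rho)/(\chi\nu)$. With probability at least $1-1/d$:*

1. *(Warm-up) For $t\le(1-\delta)T_0$, we have $|\mathcal L(\Theta(t))-\mathcal L_0|\le C\epsilon^2$.*
2. *(Emergence) For $t\ge(1+\delta)T_0$, we have $\mathcal L(\Theta(t))\le\mathcal L_0-\Gamma+\delta$.*
3. *(Convergence and allocation) For all $t\ge C_\delta T_0$,*
$$|\mathcal L(\Theta(t))-\mathcal L_H^\star|\le\delta,\qquad\max_i|\mathcal L_i(\Theta(t))-\mathcal R_i(s_i^\star)|\le\delta.$$
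4. *(Higher accuracy) If $H>I$, then $\mathcal L(\Theta(t))\le\mathcal L_H^\star+C(\epsilon+1/L)$ for all $t\ge CT_0$.*

Compare this with the convergence theorem of Chen et al. (2024). If $H\ge\max\{I,2\}$, then $s_i=1/2>1/e$ is feasible in (2), so the loss reached here is lower by a positive constant. For $H>I$, the loss of task $i$ improves by the factor $(\kappa_i+1)/(\kappa_i+1/e)$, which approaches $e$ for long contexts. Their theorem does not treat $H<I$.

Their symmetric initialization is not a special case of Assumption 3.1, and it leads to a different model. For that initialization they also obtain a separate emergence time for each task, whereas part 2 locates only the first drop.

## 4 Optimality of the Trained Model

**Theorem 4.1 (Optimal loss of $H$ heads).** *Let $H\ge2$ and suppose Assumption 2.1 holds. For every $\Theta$ with $W_Y^h=0$ for all $h$, there is a vector $s$ feasible in (2) such that*
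$$\mathcal L_i(\Theta)\ge\mathcal R_i(s_i)-CL^{-1/6}\qquad\text{for all }i.$$
*Moreover,*
$$\mathcal L_H^\star-CL^{-1/6}\ \le\ \inf_{\Theta:\,W_Y=0}\mathcal L(\Theta)\ \le\ \mathcal L_H^\star+C/L.$$

The class $W_Y=0$ is the one that Chen et al. (2024) use for their single-head optimality theorem. The number $H-1$ first appears in their multi-head lower bound for identical tasks and bounded equiangular weights. Theorem 4.1 removes those restrictions and determines the exact leading constant.

**One Extra Head Suffices.** For identical tasks, $s_i^\star=\min\{1,(H-1)/I\}$. For arbitrary tasks, $\mathcal L_H^\star$ decreases strictly until $H=I+1$ and is constant afterwards. A separate pair of opposite heads for every task is therefore unnecessary.

## 5 Extension: The Learned Predictor

Work in the task coordinates, so that $\varPhi$ and $\varPsi$ are identities. Let $E_i$ be the projection onto the $d_i$ coordinates of task $i$, and let $\bar x$ be the mean of the $x_l$. One step of debiased gradient descent (He et al., 2025) gives the predictor
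$$\hat y_i^{\rm gd}=\frac1{(1+\kappa_i)L}\sum_{l=1}^Ly_{l,i}\,(x_l-\bar x)^\top E_iq.$$

**Corollary 5.1.** *If $H>I$, then on the event of Theorem 3.2, for all $t\ge CT_0$,*
$$\mathbb E\|\hat y_{\Theta(t)}-\hat y^{\rm gd}\|^2\le C(\epsilon+1/L).$$

## 6 Conclusion and Future Work

A layer of $H\ge2$ softmax heads has a budget of $H-1$ to divide among regression tasks. Gradient flow from random weights divides it optimally.

Our conclusions concern losses and predictors; we do not claim that the weights converge. The constant $C_\delta$ comes from a compactness argument and is not explicit. It remains open to allow nonzero $K_Y$ and $V_X$ at initialization, to start all four matrices at the same scale, and to decide whether scores that read the labels can beat $\mathcal L_H^\star$.

## A Reductions and Organization of the Appendices

Appendix B derives the normal form, Appendix C studies $f$, and Appendix D proves Theorem 3.2. Appendix E proves Theorem 4.1, without using Appendix D, and then Corollary 5.1.

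Rotating the weights by $\varPhi$ and $\varPsi$ is an isometry of the parameter space that preserves Assumption 3.1. We therefore take both matrices to be identities.

The loss is nonnegative and $C^2$, so the flow exists for all time and is unique. The symmetry $(G,\xi)\mapsto(-G,-\xi)$ of the data shows that $\mathcal L$ is unchanged when all $K_Y^h$ and $V_X^h$ change sign. These blocks thus remain zero, and $W_Y^h=0$, $U_X^h=0$ along the flow.

Let $\pi=(\pi_{ik})_{i,k\le I}$ be $\mathbb R^L$-valued functions of $(X,q)$, and let $Y_k$ be row $k$ of $Y$. Averaging over $G$ and $\xi$ shows that the predictor $\hat y_i=\sum_k\langle Y_k,\pi_{ik}\rangle$ has task loss
$$\mathcal L_i(\pi)=\sum_k\Big(\frac{\lambda_k}d\,\mathbb E\|E_k(\mathbb 1_{i=k}\,q-X\pi_{ik})\|^2+\sigma^2\mathbb E\|\pi_{ik}\|^2\Big).\tag{6}$$
For a model with $W_Y=0$, put $\pi_{ik}=\sum_h(U_Y^h)_{ik}p^h$. The remaining output $\sum_hU_X^hXp^h$ is a function of $(X,q)$, and the rest of the error has mean zero given $(X,q)$. Hence $\mathcal L_i(\Theta)\ge\mathcal L_i(\pi)$, with equality when $U_X=0$.

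Let $\mathsf C=\mathrm{Id}-\mathbf 1\mathbf 1^\top/L$ and $J_i=E_i/\sqrt{d_i}$.

**Lemma A.1.** *If $\pi_{ik}=\frac{\sqrt d}L\mathsf CX^\top B_{ik}q$ for matrices $B_{ik}\in\mathbb R^{d\times d}$, then $\sum_i\mathcal L_i(\pi)=\mathcal L_0+2\chi g(B)$, where*
$$g(B)=-\sum_i\nu_i\langle J_i,B_{ii}\rangle+\frac12\sum_{i,k}\big(\lambda_k\|E_kB_{ik}\|^2+b_k\|B_{ik}\|^2\big).$$

*Proof.* The matrix $S=X\mathsf CX^\top$ is Wishart with $L-1$ degrees of freedom. So $\mathbb ES=(L-1)\mathrm{Id}$ and $\mathbb E[SE_kS]=(L-1)(LE_k+d_k\mathrm{Id})$. Substitute these into (6) and use $b_k=(\lambda_kd_k+\sigma^2d)/L$. ∎

## B A Normal Form for the Loss

For $W\in\mathbb R^{d\times d}$, let $p=\mathrm{softmax}(X^\top Wq)$ and $\mathring p=p-\mathbf 1/L$. Regard $\mathcal S(W)=(X\mathring p,\sqrt d\,\mathring p)$ as an element of $L^2$.

**Lemma B.1.** *On $\|W\|\le c$, the derivatives of $\mathcal S$ of orders $1,2,3$ have norm at most $C$.*

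*Proof.* By polarization, it suffices to bound the $k$-th derivative along one direction $A$ with $\|A\|=1$. Let $p^{(k)}$ be that derivative of $p$, and put $s=X^\top Wq$ and $s'=X^\top Aq$. The derivatives of the log-normalizer are cumulants of $s'$ under $p$, so
$$|p_l^{(k)}|\le Cp_l\Big(|s'_l|^k+\sum_jp_j|s'_j|^k\Big).$$
Jensen's inequality gives $Lp_l\le e^{s_l-\bar s}$, where $\bar s$ is the mean of $s$. Given $q$, the exponent is a centered Gaussian with variance at most $\|Wq\|^2$. Hence $\mathbb E(Lp_l)^{12}\le\mathbb Ee^{72\|Wq\|^2}\le C$. Every fixed moment of $s'_l$ is bounded. The inequalities of Hölder and Minkowski now give $\|p_l^{(k)}\|_{L^4}\le C/L$, and so $d\,\mathbb E\|p^{(k)}\|^2\le C$.

Let $P$ project onto $\mathrm{span}(Wq,Aq)$. Given $q$, the vector $p^{(k)}$ is a function of $PX$, which is independent of $(\mathrm{Id}-P)X$. Therefore
$$\mathbb E\|Xp^{(k)}\|^2\le d\,\mathbb E\|p^{(k)}\|^2+\Big(\sum_l\|Px_l\|_{L^4}\|p_l^{(k)}\|_{L^4}\Big)^2\le C.\qquad∎$$

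Write the weights in the form (3) at all times. Collect the matrices with a tilde into $\theta\in\mathbb R^N$, where $N\le4Hd_e^2$. Set
$$\mathcal J=\frac{\mathcal L-\mathcal L_0}{2\chi},\qquad\tau=\frac{\chi t}{\epsilon^2}.$$
From now on a dot denotes $d/d\tau$. Then $\dot\theta=-\nabla\mathcal J(\theta)$ and $\theta(0)\sim\mathcal N(0,\rho^2\mathrm{Id})$.

**Proposition B.2 (Normal form).** *Fix $R$, and let $\epsilon$ be small in terms of $R$. There are orthonormal coordinates $\theta=(u,v,z)$, with $u\in\mathbb R^{I^2}$ and $v\in\mathbb R^{2Ir}$, in which*
$$\mathcal J(\theta)=\frac{u^\top Du}{2\epsilon^2}+F(u,v,z)+\mathcal E(\theta)$$
*and the following hold.*

- *(a) $c\,\mathrm{Id}\preceq D\preceq C\,\mathrm{Id}$. On $\|\theta\|\le R$, we have $\|F\|_{C^3}\le C_R$ and $\|\mathcal E\|_{C^3}\le C_R\epsilon$.*
- *(b) $F(0,v,z)=f(v)+F_2(v,z)+F_4(z)$, where $F_2$ and $F_4$ are nonnegative polynomials, homogeneous in $z$ of degrees $2$ and $4$.*
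- *(c) $\mathcal J(0)=0$, $\nabla\mathcal J(0)=0$, and $\lambda_{\min}(\nabla^2\mathcal J(0))=-\nu+O(\epsilon)$.*

*Proof.* Since $\beta\sqrt{d_e}=\sqrt d/\epsilon^2$, we have $W_X^h=\epsilon A^h$ and $U_Y^h=(\sqrt d/\epsilon)M^h$, where
$$A^h=(\bar K^h+\epsilon d_e^{-1/2}\tilde K^h)^\top\tilde Q^h,\qquad M^h=\tilde O^h(\bar V^h+\epsilon^3d^{-1/2}\tilde V^h).$$

*Step 1: splitting the loss.* We have
$$\pi_{ik}=\frac{\sqrt d}{\epsilon L}\Big(\sum_hM^h_{ik}\Big)\mathbf 1+\mathring\pi_{ik},\qquad\mathring\pi_{ik}=\frac{\sqrt d}\epsilon\sum_hM^h_{ik}\mathring p^h.$$
The vector $\mathring\pi_{ik}$ is orthogonal to $\mathbf 1$. Both it and $X\mathring\pi_{ik}$ are functions of $(X\mathsf C,q)$, which is independent of $X\mathbf 1$. So the cross terms in (6) vanish exactly, and
$$\mathcal L=\frac1{\epsilon^2}\sum_{i,k}b_k\Big(\sum_hM^h_{ik}\Big)^2+\sum_i\mathcal L_i(\mathring\pi).\tag{7}$$

The last sum is a quadratic function, with bounded coefficients, of the $L^2$ elements $\sum_hM_{ik}^h\,\epsilon^{-1}\mathcal S(\epsilon A^h)$. By Lemma B.1, the map $A\mapsto\epsilon^{-1}\mathcal S(\epsilon A)$ is within $C_R\epsilon$ of its linearization at $0$, in $C^3$ on the bounded set in question. The linearization of $\mathring p$ is $\mathsf CX^\top Wq/L$. By Lemma A.1, the last sum in (7) is therefore $\mathcal L_0+2\chi g(B)$, with $B_{ik}=\sum_hM_{ik}^hA^h$, up to $C_R\epsilon$ in $C^3$.

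Now replace $A^h$ and $M^h$ by their linear parts $\bar K^{h\top}\tilde Q^h$ and $\tilde O^h\bar V^h$. This costs another $C_R\epsilon$ in $C^3$. In the first term of (7), the factor $\epsilon^{-2}$ is offset by the factor $\epsilon^3$ in $M^h$.

*Step 2: coordinates.* Rotate the head index by an orthogonal $H\times H$ matrix with first row $\mathbf 1^\top/\sqrt H$. This gives $(M_j,A_j)_{j=0}^r$, with $M_0=H^{-1/2}\sum_hM^h$ and $B_{ik}=\sum_j(M_j)_{ik}A_j$.

The linear map $T:\theta\mapsto(M_j,A_j)_j$ satisfies $\|TT^\top-\mathrm{Id}\|_{\rm op}\le\epsilon$. Split its rows into $T_1$, which produces $M_0$, and $T_2$. Define
$$\hat T_1=(T_1T_1^\top)^{-1/2}T_1,\quad T_2'=T_2(\mathrm{Id}-\hat T_1^\top\hat T_1),\quad\hat T_2=(T_2'T_2'^\top)^{-1/2}T_2'.$$
The stacked map $\hat T$ has orthonormal rows, and $\|\hat T-T\|_{\rm op}\le C\epsilon$. Put $u=\hat T_1\theta$. Since $M_0=(T_1T_1^\top)^{1/2}u$, the stiff term is exactly a quadratic form in $u$, as in (a).

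In $g(B)$, replace $T$ by $\hat T$ at a cost of $C_R\epsilon$, and call the result $F$. The entries of $M_0=u,M_1,\dots,M_r,A_0,\dots,A_r$ are now orthonormal coordinates. Complete them to a coordinate system of $\mathbb R^N$. As $F$ is a bounded quadratic function of a bounded bilinear map, (a) follows.

*Step 3: structure of $F$.* Extend $J_1,\dots,J_I$ to an orthonormal basis $(J_{\mathsf b})$ of $\mathbb R^{d\times d}$ in which every element is supported on the rows of one task. For $\mathsf a=(i,k)$, define
$$m_{\mathsf a}=((M_j)_{ik})_{j=1}^r,\qquad w_{\mathsf b}=(\langle J_{\mathsf b},A_j\rangle)_{j=1}^r.$$
Write $m_i$ for $m_{(i,i)}$. Let $v=(m_i,w_i)_{i\le I}$, and let $z$ contain all coordinates outside $u$ and $v$. The quadratic part of $g$ is diagonal in this basis, so
$$F(0,v,z)=-\sum_i\nu_i\langle m_i,w_i\rangle+\frac12\sum_{\mathsf a,\mathsf b}\omega_{\mathsf{ab}}\langle m_{\mathsf a},w_{\mathsf b}\rangle^2.$$
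All weights $\omega_{\mathsf{ab}}$ are positive, and $\omega_{(i,i),j}=b_i+\lambda_i\mathbb 1_{i=j}$. This proves (b).

The identities $\mathcal J(0)=0$ and $\nabla\mathcal J(0)=0$ follow from (7), because $\mathring\pi$ vanishes to second order at $\theta=0$. The eigenvalues of $\nabla^2F(0)$ are $0$ and $\pm\nu_i$. The value $-\nu$ is attained at a vector with $u=0$ and $m_i=w_i$. Since the stiff term is nonnegative, (c) follows. ∎

## C The Reduced Landscape

Stack the $m_i$ and the $w_i$ as rows of $\mathsf M,\mathsf W\in\mathbb R^{I\times r}$. Then $f$ is a strongly convex quadratic function of $\mathsf M\mathsf W^\top$. Matrices of rank at most $r$ form a closed set, so $f$ attains its minimum $f^\star$. The next lemma adapts the classical analysis of linear networks (Baldi and Hornik, 1989).

**Lemma C.1.** *We have $\mathcal L_0+2f^\star=\mathcal L_H^\star$. At every critical point with $f>f^\star$, the Hessian has a negative eigenvalue. No critical value lies in $(-\Gamma/2,0)$.*

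*Proof.* These statements are invariant under linear changes of variables, so absorb $\sqrt{b_i}$ into $m_i$. With $B=\mathsf M\mathsf W^\top\in\mathbb R^{I\times I}$,
$$\mathcal L_0+2f=\sum_i\big(\sqrt{a_i}-B_{ii}/\sqrt{\kappa_i}\big)^2+\|B\|^2.$$
The gradient of $f$ in $B$ is $B-\Sigma$, where $\Sigma=\mathrm{diag}(\mu_i)$ and $\mu_i=\sqrt{a_i/\kappa_i}-B_{ii}/\kappa_i$.

*Critical values.* At a critical point, $(B-\Sigma)\mathsf W=0$ and $\mathsf M^\top(B-\Sigma)=0$. Hence
$$(B-\Sigma)B^\top=0,\qquad B^\top(B-\Sigma)=0.\tag{8}$$
The first identity gives $\mu_iB_{ii}=\sum_jB_{ij}^2$. If $\mu_i\le0$, then $B_{ii}>0$ by the definition of $\mu_i$, which contradicts this. So $\Sigma\succ0$.

By (8), $\Sigma^2=BB^\top+(\Sigma-B)(\Sigma-B)^\top$, and the two terms have orthogonal ranges. The projection $P$ onto the range of $B$ thus commutes with $\Sigma^2$, and hence with $\Sigma$. The second identity in (8) gives $B=P\Sigma$.

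Put $s_i=P_{ii}\in[0,1]$, so that $\sum_is_i=\operatorname{rank}B\le r$. From $B_{ii}=s_i\mu_i$ we get $\mu_i=\sqrt{a_i\kappa_i}/(\kappa_i+s_i)$. Therefore
$$\mathcal L_0+2f=\sum_i(\kappa_i+s_i)\mu_i^2=\sum_i\mathcal R_i(s_i),\qquad\mathcal R_i'(s_i)=-\mu_i^2.\tag{9}$$
If $B=0$, then $f=0$. Otherwise $\sum_is_i\ge1$, and $-2f=\sum_ia_is_i/(\kappa_i+s_i)\ge\Gamma$. This proves the last claim.

*Negative curvature.* Suppose the Hessian is positive semidefinite. We show that $s$ solves (2). This is clear if $P=\mathrm{Id}$. Otherwise let $e'\in\ker P$ be any unit eigenvector of $\Sigma$, with eigenvalue $\mu'>0$.

If $\operatorname{rank}B<r$, then $\mathsf M$ or $\mathsf W$ has a unit null vector $n$, say $\mathsf Mn=0$. Along the line $(\mathsf M+t\eta e'n^\top,\ \mathsf W+te'n^\top)$, the coefficient of $t^2$ in $f$ is $-\eta\mu'$ plus a multiple of $\eta^2$. This is negative for small $\eta>0$. The case $\mathsf Wn=0$ is symmetric. So $\operatorname{rank}B=r$.

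Next suppose the range of $P$ contains a unit eigenvector $e''$ of $\Sigma$ with eigenvalue $\mu''<\mu'$. Since $\Sigma$ is diagonal, $e'$ and $e''$ have disjoint supports. Multiply $\mathsf M$ and $\mathsf W$ on the left by the rotation through angle $t$ in the plane of $e'$ and $e''$. This preserves $\|B\|$ and changes $B_{ii}$ by $\mu''\sin^2t\,(e_i'^2-e_i''^2)$. So $f$ changes by $-\mu''(\mu'-\mu'')t^2+O(t^4)$, a contradiction.

Hence $\sum_i\mu_i^2s_i=\operatorname{tr}(P\Sigma^2)$ is the sum of the $r$ largest $\mu_i^2$. That sum is the maximum of $\sum_i\mu_i^2s_i'$ over feasible $s'$. By (9), this is the first-order optimality condition for the convex problem (2). So $\mathcal L_0+2f=\mathcal L_H^\star$ at every such point, including every minimizer of $f$. ∎

The coefficients of $f$ range over a compact set, and $f^\star$ and $\Gamma$ depend continuously on them. So for all $R,\delta'>0$ there is $\gamma\in(0,1)$, uniform in the coefficients, such that
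$$\|v\|\le R,\quad f(v)\ge f^\star+\delta',\quad\|\nabla f(v)\|\le\gamma\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2f(v))\le-\gamma.\tag{10}$$

The next lemma is a perturbed version of the argument of D'Acunto and Kurdyka (2021).

**Lemma C.2.** *If $\|v\|\le R$ and $\|\dot v+\nabla f(v)\|\le\eta$ on $[0,T]$, with $\eta>0$, then $\int_0^T\|\dot v\|\le C_R+12\eta T$.*

*Proof.* For each value $\alpha$ of $f$ on the ball, let
$$\varphi(\alpha)=\min\{\|\nabla f(v')\|:\|v'\|\le R,\ f(v')=\alpha\}.$$
We use two standard facts (van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of functions of one variable, each function is $C^1$ and monotone on each of a uniformly bounded number of intervals, which cover its domain up to finitely many points.

Treating the coefficients of $f$ as parameters, we obtain minimizers $\bar v(\alpha)$ with $\int\|\bar v'(\alpha)\|\,d\alpha\le C_R$. Differentiating $f(\bar v(\alpha))=\alpha$ gives $1\le\varphi\|\bar v'\|$. So $\int d\alpha/\varphi\le C_R$.

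Let $\Omega$ be a primitive of $1/\max\{\varphi,2\eta\}$, and put $\psi(\tau)=\Omega(f(v(\tau)))$. The oscillation of $\psi$ is at most $C_R$. Where $\|\nabla f\|\ge2\eta$, we have $-\dot f\ge\frac12\|\nabla f\|^2$, and so $-\dot\psi\ge\frac12\|\nabla f\|\ge\frac13\|\dot v\|$. Elsewhere, $\|\dot v\|\le3\eta$ and $|\dot\psi|\le3\eta$. Thus $\|\dot v\|\le-3\dot\psi+12\eta$ almost everywhere, and integration finishes the proof. ∎

## D Analysis of the Gradient Flow

Write $\ell=\log(1/\rho)$, so that $T_0$ corresponds to $\tau=\ell/\nu$. By taking $C_\delta$ large in (5), we may assume three things: $\epsilon$ is small; any fixed positive power of $\rho$ is smaller than any fixed power of $\epsilon/N$; and any fixed multiple of $\ell$ is at most $\epsilon^{-1/2}$.

### D.1 Confinement

**Lemma D.1.** *There is a constant $R$ such that, if $\|\theta(0)\|\le\epsilon^2$, then for $\tau\le\epsilon^{-1/2}$,*
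$$\|u\|\le C\epsilon^2,\quad\|v\|\le R-1,\quad\|z\|\le C\sqrt\epsilon,\quad\dot v=-\nabla f(v)+O(\epsilon),\quad\mathcal J=f(v)+O(\epsilon).$$

*Proof.* Consider the times before $\|\theta\|$ reaches $R$. Proposition B.2 gives $\frac d{d\tau}\|u\|\le-c\epsilon^{-2}\|u\|+C_R$, so $\|u\|\le C_R\epsilon^2$. By part (b), $\langle z,\nabla_zF(0,v,z)\rangle\ge0$. Hence $\frac d{d\tau}\|z\|\le C_R\epsilon$, and $\|z\|\le C_R\sqrt\epsilon$.

Both $F-f$ and its gradient in $v$ are bounded by $C_R(\|u\|+\|z\|^2)$. This gives the last two claims, with constants $C_R$.

It follows that $\dot f\le C_R\epsilon^2$, so $f\le1$. Thus $\|\mathsf M\mathsf W^\top\|\le C$, with $C$ independent of $R$. The exact gradient flow of $f$ conserves $\mathsf M^\top\mathsf M-\mathsf W^\top\mathsf W$ (Du et al., 2018). Here its derivative has norm at most $C_R\epsilon$, so its norm stays below $1$. The identity
$$\|\mathsf M^\top\mathsf M\|^2+\|\mathsf W^\top\mathsf W\|^2=\|\mathsf M^\top\mathsf M-\mathsf W^\top\mathsf W\|^2+2\|\mathsf M\mathsf W^\top\|^2$$
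now gives $\|v\|\le R_0$, with $R_0$ independent of $R$. Take $R=R_0+1$. For small $\epsilon$, the norm of $\theta$ does not reach $R$ by time $\epsilon^{-1/2}$. ∎

Fix this $R$, and let the constant $\Lambda\ge1$ bound $\|F+\mathcal E\|_{C^3}$ on the ball of radius $R$. On that ball, $\nabla^2\mathcal J\succeq-\Lambda\,\mathrm{Id}$ and $\|\nabla^3\mathcal J\|_{\rm op}\le\Lambda$.

### D.2 Escaping All Saddles

**Proposition D.2.** *For each $\delta'>0$ there is $C'$, depending only on $(\delta',C_0,H,I)$, with the following property. If $C_\delta$ is large in terms of $\delta'$, then with probability at least $1-\rho$ there is a time $\tau\le C'\ell$ at which $f(v(\tau))\le f^\star+\delta'$.*

*Proof.* Take $\gamma$ from (10). Let $\eta>0$ be a small constant depending on $\gamma$, and set
$$\tau_k=\ell\,\big(1+(12\Lambda+10)/\gamma\big)^k.$$
By Markov's inequality, $\|\theta(0)\|\le\epsilon^2/2$ with probability at least $1-\rho/2$. Condition on a value of $u(0)$ of norm at most $\epsilon^2/2$, and write $\vartheta=(v,z)$.

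Let $\mathcal B_k$ be the set of $\vartheta(0)$ of norm at most $\epsilon^2/2$ such that
$$\lambda_{\min}(\nabla^2f(v(\tau_k)))\le-\gamma\quad\text{and}\quad\|v(\tau)-v(\tau_k)\|\le\eta\ \text{ on }[\tau_k,\tau_{k+1}].$$

*Step 1: a failing trajectory starts in some $\mathcal B_k$.* By Lemmas D.1 and C.2, the path of $v$ has length at most $C$ up to time $\epsilon^{-1/2}$. So for some $k\le k_0=\lceil C/\eta\rceil$, its length on $[\tau_k,\tau_{k+1}]$ is at most $\eta$.

Somewhere in this interval $\|\dot v\|\le\eta$. Hence $\|\nabla f(v(\tau_k))\|\le C(\eta+\epsilon)\le\gamma$. By (10), either $f(v(\tau_k))\le f^\star+\delta'$ or $\vartheta(0)\in\mathcal B_k$. It now suffices to prove $\mathbb P(\mathcal B_k)\le C\rho^2$ for each $k\le k_0$.

*Step 2: the stiff directions do not collapse the flow map.* Let $\Delta$ be the difference of two of these trajectories, or a solution of the variational equation with $\Delta_u(0)=0$. Then
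$$\dot\Delta=-\epsilon^{-2}(D\Delta_u,0)-S(\tau)\Delta,\qquad\|S\|_{\rm op}\le\Lambda,$$
where $S$ is an average of Hessians of $F+\mathcal E$. When $\|\Delta_u\|=\epsilon\|\Delta_\vartheta\|>0$, the derivative of $\|\Delta_u\|-\epsilon\|\Delta_\vartheta\|$ is at most $(4\Lambda-c/\epsilon)\|\Delta_\vartheta\|<0$. So $\|\Delta_u\|\le\epsilon\|\Delta_\vartheta\|$ throughout, and
$$\|\dot\Delta_\vartheta+S_{\vartheta\vartheta}\Delta_\vartheta\|\le\Lambda\epsilon\|\Delta_\vartheta\|.\tag{11}$$

Let $\phi$ be the map $\vartheta(0)\mapsto\vartheta(\tau_k)$. By (11), the singular values of its Jacobian $\phi'$ lie in $[e^{-2\Lambda\tau_k},e^{2\Lambda\tau_k}]$. The propagator of the variational equation from $\tau$ to $\tau'$ has norm at most $e^{\Lambda(\tau'-\tau)}$. By variation of constants, $\phi'$ is therefore Lipschitz with constant at most
$$\int_0^{\tau_k}e^{\Lambda(\tau_k-\tau)}\Lambda e^{2\Lambda\tau}d\tau\le e^{2\Lambda\tau_k}.$$

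*Step 3: an unstable cone.* Partition the space of $\vartheta(0)$ into cubes of diameter $\varsigma=e^{-(4\Lambda+2)\tau_k}\le\rho^2$. Fix a cube containing a point $\vartheta_*\in\mathcal B_k$, and let $v_*$ be the $v$-part of $\phi(\vartheta_*)$. By Proposition B.2(b), the matrix $\mathsf H=\nabla^2_{\vartheta\vartheta}F(0,v_*,0)$ is the direct sum of $\nabla^2f(v_*)$ and a positive semidefinite matrix. It has an eigenvalue at most $-\gamma$, and at most $2Ir$ negative eigenvalues.

So $\mathsf H$ has no eigenvalue in some interval $(-\gamma_1-\gamma_2,-\gamma_1)\subset(-\gamma,-\gamma/2)$ of length $\gamma_2=\gamma/(4Ir+2)$. Split $\Delta_\vartheta=\Delta_++\Delta_-$ orthogonally, with $\Delta_+$ in the eigenspaces below this gap.

Consider two trajectories that start in $\mathcal B_k$ inside the cube. On $[\tau_k,\tau_{k+1}]$, their $v$-parts stay within $\eta+\varsigma e^{2\Lambda\tau_k}\le2\eta$ of $v_*$. By (11) and Lemma D.1, for small $\eta$ and $\epsilon$,
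$$\|\dot\Delta_\vartheta+\mathsf H\Delta_\vartheta\|\le C(\eta+\sqrt\epsilon)\|\Delta_\vartheta\|\le\tfrac18\gamma_2\|\Delta_\vartheta\|.$$
In the cone $\|\Delta_-\|\le\|\Delta_+\|$, this gives
$$\tfrac d{d\tau}\|\Delta_+\|\ge(\gamma_1+\tfrac34\gamma_2)\|\Delta_+\|,\qquad\tfrac d{d\tau}\|\Delta_-\|\le(\gamma_1+\tfrac14\gamma_2)\|\Delta_+\|.$$
Hence the cone is invariant, and inside it $\|\Delta_+\|$ grows at rate at least $\gamma/2$.

*Step 4: $\mathcal B_k$ is thin.* Choose a unit vector $n$ such that $\phi'(\vartheta_*)n$ is a lowest eigenvector of $\mathsf H$. Suppose the two starting points differ by $\varkappa n$, with $\varkappa>0$. By Step 2, $\Delta_\vartheta(\tau_k)$ equals $\varkappa\phi'(\vartheta_*)n$ up to relative error $\varsigma e^{4\Lambda\tau_k}\le1/4$. It therefore lies in the cone, and
$$2R\ge\|\Delta_+(\tau_{k+1})\|\ge\tfrac12\varkappa\,e^{-2\Lambda\tau_k+\gamma(\tau_{k+1}-\tau_k)/2}=\tfrac12\varkappa\,e^{(4\Lambda+5)\tau_k}.$$
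So every line parallel to $n$ meets $\mathcal B_k$, inside the cube, in a set of diameter at most $4R\varsigma e^{-3\tau_k}\le4R\varsigma\rho^3$.

The projection of the cube onto $n^\perp$ has area at most $N/\varsigma$ times the volume of the cube. By Fubini's theorem, $\mathcal B_k$ fills a fraction at most $4RN\rho^3\le C\rho^2$ of the cube. Since $\varsigma\le\rho^2$ and the cube meets the unit ball, the density of $\mathcal N(0,\rho^2\mathrm{Id})$ varies on it by a bounded factor. Summing over the cubes gives $\mathbb P(\mathcal B_k)\le C\rho^2$. ∎

### D.3 Proof of Theorem 3.2

**Warm-up.** Put $\alpha=\delta/10$ and $\tau_*=(1-\alpha)\ell/\nu$. Let $\mathsf H_0=\nabla^2\mathcal J(0)$, and let $n_0$ be a lowest unit eigenvector of $\mathsf H_0$. With probability at least $1-N\rho^{\alpha/5}-\rho^{\alpha/10}$,
$$\|\theta(0)\|\le\rho^{1-\alpha/10},\qquad|\langle n_0,\theta(0)\rangle|\ge\rho^{1+\alpha/10}.$$
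While $\|\theta\|\le\epsilon^2$, Proposition B.2(c) gives $\frac d{d\tau}\|\theta\|\le(\nu+C\epsilon)\|\theta\|$. Since $\epsilon\ell\le\sqrt\epsilon$, it follows that for $\tau\le\tau_*$,
$$\|\theta(\tau)\|\le2\rho^{1-\alpha/10}e^{\nu\tau}\le2\rho^{0.9\alpha}<\epsilon^2.\tag{12}$$
Thus $|\mathcal J|\le C\epsilon^{-2}\|\theta\|^2\le C\epsilon^2$, which proves part 1.

**Emergence.** We have $\dot\theta=-\mathsf H_0\theta+O(\|\theta\|^2)$. Variation of constants and (12) give
$$\theta(\tau_*)=e^{-\tau_*\mathsf H_0}\theta(0)+O(\rho^{1.8\alpha}).$$
The component of the first term along $n_0$ has size at least $\frac12\rho^{1.1\alpha}$. Its component in the eigenspaces above $-3\nu/4$ has norm at most $\rho^{1/4-\alpha/10}\le\rho^{1.8\alpha}$. So $\theta(\tau_*)$ lies in the other eigenspaces up to relative error $C\rho^{0.7\alpha}\le\epsilon^3$. As $\|\mathsf H_0\|_{\rm op}\le C\epsilon^{-2}$, the quotient $\mathsf q=-2\mathcal J/\|\theta\|^2$ satisfies $\mathsf q(\tau_*)\ge2\nu/3$.

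We follow this quotient, in the spirit of the escape cones of Jacot et al. (2021). Let $\mathsf k=\frac d{d\tau}\log\|\theta\|$. Taylor's theorem gives $|\mathsf k-\mathsf q|\le\Lambda\|\theta\|$. While $\mathsf k\ge0$, the Cauchy–Schwarz inequality gives
$$\dot{\mathsf q}=\frac{2\|\nabla\mathcal J\|^2}{\|\theta\|^2}-2\mathsf{qk}\ge2\mathsf k(\mathsf k-\mathsf q)\ge-2\Lambda\frac d{d\tau}\|\theta\|.$$
Hence $\mathsf q,\mathsf k\ge\nu/2$ until $\|\theta\|$ reaches $c_1=\min\{1,\nu/(18\Lambda)\}$. This takes additional time at most $3\alpha\ell/\nu$. From then on, $\mathcal J\le-\nu c_1^2/4\le-c_2$ for a constant $c_2>0$.

By Lemma C.1 and compactness, $\|\nabla f\|$ has a positive lower bound, depending on $\delta$, on the set
$$\{\|v\|\le R:\ -\Gamma/2+\delta/8\le f(v)\le-c_2/2\}.$$
By Lemma D.1, $\|\nabla\mathcal J\|$ is then bounded below until $\mathcal J\le-\Gamma/2+\delta/4$. Reaching that level takes a time bounded in terms of $\delta$, which is less than $\alpha\ell/\nu$. Since $\mathcal L=\mathcal L_0+2\chi\mathcal J$ is nonincreasing and $L\ge C_\delta$, part 2 follows.

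**Convergence.** At the time supplied by Proposition D.2, Lemmas C.1 and D.1 give
$$\mathcal L\le\mathcal L_H^\star+2\delta'+C(\epsilon+1/L).$$
This bound persists for all later times. At each such time $W_Y=0$, so Theorem 4.1 supplies a feasible $s$ with $\mathcal L_i\ge\mathcal R_i(s_i)-CL^{-1/6}$.

Put $\delta''=\delta'+\epsilon+L^{-1/6}$. Strong convexity of (2) gives $\|s-s^\star\|^2\le C\delta''$. So $\mathcal L_i\ge\mathcal R_i(s_i^\star)-C\sqrt{\delta''}$ for every $i$. The upper bound on $\sum_i\mathcal L_i$ turns these into two-sided bounds. Choosing $\delta'=c\delta^2$ proves part 3.

**Higher accuracy.** Let $r\ge I$. Then $f$ is minimized when $\mathsf M\mathsf W^\top=\mathrm{diag}(\nu_i/(\lambda_i+b_i))$, which is the unconstrained minimizer of the quadratic. So there is a constant $\delta_0$ such that $f\le f^\star+2\delta_0$ and $\|v\|\le R$ imply $\mathsf W\mathsf W^\top\succeq c\,\mathrm{Id}$. On that set, strong convexity in $\mathsf M\mathsf W^\top$ gives $\|\nabla_{\mathsf M}f\|^2\ge c(f-f^\star)$.

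Apply Proposition D.2 with $\delta'=\delta_0$. From the resulting time until $\epsilon^{-1/2}$, Lemma D.1 gives $\dot f\le-c(f-f^\star)+C\epsilon^2$. After a further time $C\log(1/\epsilon)\le C\ell$, we have $f-f^\star\le\epsilon$. Part 4 follows by monotonicity of $\mathcal L$.

By (5), the failure probabilities add up to less than $1/d$. ∎

## E Optimality

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^L$-valued functions of $(X,q)$. Define
$$\hat q_i=E_iq/\|E_iq\|,\qquad e_i=X^\top\hat q_i/\sqrt L.$$
The $e_i$ are orthonormal in $\mathcal H$. Let $\Pi$ be the projection onto their span. We may assume that $L$ is large.

### E.1 The Loss of One Task

**Lemma E.1.** *Suppose that, given $q$, the vector $\pi_{ii}$ is a function of $P_qX$ for an orthogonal projection $P_q$ of rank at most $H+1$. If $|\langle e_i,\pi_{ii}\rangle_{\mathcal H}|\le\sqrt s\,\|\pi_{ii}\|_{\mathcal H}$, then $\mathcal L_i(\pi)\ge\mathcal R_i(s)-C/L$.*

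*Proof.* Keep only the term $k=i$ in (6), and put $\varkappa=\sqrt L\,\|\pi_{ii}\|_{\mathcal H}$. By Jensen's inequality, the component of $E_i(q-X\pi_{ii})$ along $\hat q_i$ has second moment at least $(\mathbb E\|E_iq\|-\sqrt s\,\varkappa)_+^2$.

Inside the range of $E_i$, the subspace orthogonal to $\hat q_i$ and to the range of $P_q$ has dimension at least $d_i-H-2$. On it, $q$ vanishes, and the component of $X$ is independent of $\pi_{ii}$ given $q$. This subspace contributes at least $(d_i-H-2)\varkappa^2/L$. With $\kappa'=\kappa_i-(H+2)/L$, we get
$$\mathcal L_i(\pi)\ge\frac{\lambda_i}d\Big[(\mathbb E\|E_iq\|-\sqrt s\,\varkappa)_+^2+\kappa'\varkappa^2\Big]\ge\frac{\lambda_i}d(\mathbb E\|E_iq\|)^2\frac{\kappa'}{\kappa'+s}.$$
Finally, $(\mathbb E\|E_iq\|)^2\ge d_i-1$ by the Gaussian Poincaré inequality. ∎

### E.2 Two Heads Waste One Dimension

**Lemma E.2.** *For any $W^1,W^2\in\mathbb R^{d\times d}$, let $P$ be the projection in $\mathcal H$ onto the span of $p^h=\mathrm{softmax}(X^\top W^hq)$, $h=1,2$. Then $\operatorname{tr}(P\Pi)\le1+CL^{-1/6}$.*

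*Proof.* We may assume that $p^1$ and $p^2$ are linearly independent.

*Step 1: Hermite components.* For one head, put $\mathsf p=\sqrt L\,p$, $\mathsf v=Wq$ and $\zeta=\mathbb E[\|p\|^2\mid q]\in[0,1]$. Gaussian integration by parts, used in the same way by Chen et al. (2024), gives
$$\mathsf a:=\mathbb E[Xp\mid q]=(1-\zeta)\mathsf v,\qquad\mathsf S:=\mathbb E\Big[\sum_lp_l(x_lx_l^\top-\mathrm{Id})\,\Big|\,q\Big]=\omega\,\mathsf v\mathsf v^\top,$$
where $\omega=\mathbb E[\sum_lp_l(1-p_l)(1-2p_l)\mid q]\ge1-3\zeta$.

Consider three mutually orthogonal subspaces of $\mathcal H$:

- $\mathcal H_0$, spanned by $\mathbf 1$;
- $\mathcal H_1$, consisting of the vectors $(x_l^\top n(q))_l$;
- $\mathcal H_2$, consisting of the vectors $(\langle x_lx_l^\top-\mathrm{Id},A(q)\rangle)_l$ with $A(q)$ symmetric.

The projection of $\mathsf p$ onto $\mathcal H_0$ is the unit vector $\mathbf 1/\sqrt L$. Its projections onto $\mathcal H_1$ and $\mathcal H_2$ are represented isometrically by $\mathsf a$ and $\mathsf S/\sqrt2$, as square-integrable functions of $q$. Each $e_i$ lies in $\mathcal H_1$. The coordinates of $\Pi\mathsf p$ are $\mathsf w=\mathbb E\mathsf u$, where $\mathsf u=(\hat q_i^\top\mathsf a)_{i\le I}$.

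By the inequalities of Jensen and Cauchy–Schwarz,
$$e^{\|\mathsf a\|^2/2}\le\mathbb E\Big[\sum_lp_le^{\mathsf a^\top x_l/2}\,\Big|\,q\Big]\le(L\zeta)^{1/2}e^{\|\mathsf a\|^2/4}.$$
Taking logarithms and expectations gives
$$\|\mathsf w\|^2\le\mathbb E\|\mathsf a\|^2\le2\log\|\mathsf p\|_{\mathcal H}^2\le2\log L.\tag{13}$$

*Step 2: a concentrated head.* Suppose $\|\mathsf p^h\|_{\mathcal H}^2\ge L^{1/5}$ for some $h$. Compute the trace in an orthonormal basis of the span that starts with $\mathsf p^h/\|\mathsf p^h\|_{\mathcal H}$. By (13), the first vector contributes at most $2L^{-1/5}\log L$. The second contributes at most $1$, and the lemma follows.

From now on we may assume $\mathbb E\zeta^h\le L^{-4/5}$ for both heads. Put $\eta=L^{-1/5}\sqrt{\log L}$.

*Step 3: concentration in $q$.* For either head,
$$\|\zeta\mathsf v\|_{L^2}\le\|\zeta\|_{L^4}\|\mathsf v\|_{L^4}\le2L^{-1/5}\|W\|.$$
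Since $\|W\|=\|\mathsf v\|_{L^2}\le\|\mathsf a\|_{L^2}+\|\zeta\mathsf v\|_{L^2}$, the bound (13) gives $\|W\|\le C\sqrt{\log L}$. Now write
$$\mathsf u_i=d_i^{-1/2}q^\top E_iWq+\big(1-d_i^{-1/2}\|E_iq\|\big)\hat q_i^\top\mathsf v-\zeta\,\hat q_i^\top\mathsf v.$$
The first term has variance at most $2\|W\|^2/d_i$. The second has $L^2$ norm at most $C\|W\|/\sqrt{d_i}$, by Hölder's inequality. Therefore $\|\mathsf u-\mathsf w\|_{L^2}\le C\eta$.

*Step 4: comparing areas.* Let $\Delta=\|\mathsf p^1-\mathsf p^2\|_{\mathcal H}$ and $\Delta_2^2=\frac12\mathbb E\|\mathsf S^1-\mathsf S^2\|^2$. Bessel's inequality gives $\Delta_2\le\Delta$ and $\|\mathsf u^1-\mathsf u^2\|_{L^2}\le\Delta$. Write $\|n\wedge n'\|$ for the area of the parallelogram spanned by two vectors.

The event $\mathcal G=\{\max_h\zeta^h\le L^{-2/5}\}$ has probability at least $1-2L^{-2/5}$. On $\mathcal G$, the inequality of arithmetic and geometric means gives
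$$\tfrac12\|\mathsf S^1-\mathsf S^2\|^2\ge\omega^1\omega^2\,\|\mathsf v^1\wedge\mathsf v^2\|^2\ge(1-3L^{-2/5})^2\,\|\mathsf u^1\wedge\mathsf u^2\|^2.$$
Here $\omega^1,\omega^2$ are the coefficients of the two heads. The second inequality holds because $\mathsf u^h$ is $1-\zeta^h$ times the image of $\mathsf v^h$ under a contraction common to both heads.

Using $\mathsf w^1\wedge\mathsf w^2=\mathbb E[\mathsf w^1\wedge(\mathsf u^2-\mathsf u^1)]$, we obtain
$$\begin{aligned}\|\mathsf w^1\wedge\mathsf w^2\|&\le\mathbb E\big[\mathbb 1_{\mathcal G}\|\mathsf u^1\wedge\mathsf u^2\|\big]+\Big(\|\mathsf u^1-\mathsf w^1\|_{L^2}+\|\mathsf w^1\|\sqrt{\mathbb P(\mathcal G^c)}\Big)\Delta\\&\le\Delta_2+C\eta\Delta.\end{aligned}\tag{14}$$

*Step 5: determinants.* Let $\mathsf K$ be the Gram matrix of $\mathsf p^1,\mathsf p^2$, and let $\mathsf G$ be that of $\mathsf w^1,\mathsf w^2$. For $2\times2$ matrices,
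$$\operatorname{tr}(P\Pi)=\operatorname{tr}(\mathsf K^{-1}\mathsf G)=1+\frac{\det\mathsf G-\det(\mathsf K-\mathsf G)}{\det\mathsf K}.$$
If $n_0$ is a unit vector orthogonal to $n_1$ and $n_2$, then the Gram determinant of $n_0+n_1$ and $n_0+n_2$ is $\|n_1-n_2\|^2+\|n_1\wedge n_2\|^2$. Apply this with $n_0=\mathbf 1/\sqrt L$ to the pair $\mathsf p^h$ and to the pair $(\mathrm{Id}-\Pi)\mathsf p^h$. It gives
$$\det\mathsf K\ge\Delta^2,\qquad\det(\mathsf K-\mathsf G)\ge\Delta_2^2.$$
By (14), $\det\mathsf G\le\Delta_2^2+C\eta\Delta^2$. Hence $\operatorname{tr}(P\Pi)\le1+C\eta$. ∎

### E.3 Proof of Theorem 4.1

Let $P$ project onto $\mathrm{span}(p^1,\dots,p^H)\subset\mathcal H$, and put $s_i'=\|Pe_i\|_{\mathcal H}^2\in[0,1]$. The vector $\pi_{ii}$ lies in this span. Given $q$, it depends on $X$ only through the $H$ directions $W_X^hq$. Lemma E.1 therefore gives $\mathcal L_i(\Theta)\ge\mathcal R_i(s_i')-C/L$.

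Each head after the second adds at most one dimension to the span, and so adds at most $1$ to $\operatorname{tr}(P\Pi)=\sum_is_i'$. By Lemma E.2, $\sum_is_i'\le H-1+CL^{-1/6}$. The vector $s=s'/(1+CL^{-1/6})$ is feasible in (2). Since each $\mathcal R_i$ is Lipschitz, both lower bounds follow.

For the upper bound, take $\bar K^h,\bar V^h$ with orthonormal columns. Evaluate Proposition B.2 at $u=0$, $z=0$ and a minimizer $v$ of $f$, and let $\beta\to\infty$. The loss tends to $\mathcal L_0+2\chi f^\star\le\mathcal L_H^\star+C/L$. ∎

### E.4 Proof of Corollary 5.1

The predictor $\hat y^{\rm gd}$ is the one in Lemma A.1 with $B_{ii}=\nu_iJ_i/(\lambda_i+b_i)$ and $B_{ik}=0$ for $i\ne k$. Its loss is $\mathcal L_0+2\chi f^\star\le\mathcal L_H^\star+C/L$.

Let $\bar y$ be the average of $\hat y^{\rm gd}$ and the trained predictor $\hat y$. It satisfies the hypothesis of Lemma E.1 with $s=1$. So its loss is at least $\sum_i\mathcal R_i(1)-C/L=\mathcal L_H^\star-C/L$. The parallelogram law and part 4 of Theorem 3.2 give
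$$\mathbb E\|\hat y-\hat y^{\rm gd}\|^2=2\mathcal L(\hat y)+2\mathcal L(\hat y^{\rm gd})-4\mathcal L(\bar y)\le C(\epsilon+1/L).\qquad∎$$
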